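# Learning time of the multiple group Goore game with analytic payoff and symmetric automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Goore game is considered for a fixed number of groups of N players, each of whom treats its two actions symmetrically. Payoffs are binary. Their mean is an analytic function with values in (0,1) that is not maximal when all groups are evenly divided. For every such game, the least time in which any learning scheme can approach the global maximum is determined up to logarithmic factors. It is governed by two integers k₀ ≤ κ attached to the mean payoff. The time is $N^{\max(2,\kappa)}$ when all players receive one identical payoff, $N^{\max(k_0,\kappa-1)}$ when each receives an independent private payoff, and $N^{\max(1,\kappa-1)}$ when the private payoffs are shown to everybody. Modules of size n divide these times by n, until they become polylogarithmic. The schemes attaining the bounds know N and a finite list of derivatives that do not vanish. With one shared random number the list is unnecessary, at the cost of a factor $N^{o(1)}$ in the number of plays.

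**Keywords:** Learning automata, Goore game, decentralized learning, parallel learning algorithm, lower bounds.

## 1. Introduction

In the Goore game of Tsetlin [1], many players repeatedly cast one of two votes, and each is rewarded with a probability that depends only on the proportion of votes of the first kind. The players neither see nor address one another. In the classical description the rewards are drawn independently for the different players [2]. In the version of Thathachar and Arvind [3], a single reward is drawn for all. With several groups of players, the game becomes a decentralized method of maximizing a function of several variables.

Early work dealt with the stationary behaviour of finite state automata [1,4]. For the $L_{R-I}$ algorithm, the stable points of the limiting ODE have been related to Nash equilibria [3,5]. Thathachar and Arvind observed that learning slows down sharply as players are added. They proposed modules of n automata playing in parallel, found speedups of about n in simulations, and left a full account of the game with several groups to future work. Behind these studies lies a question that the ODE does not answer. How long must a large team play a given Goore game, whatever algorithm it uses?

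This paper answers the question, up to logarithmic factors, for symmetric players, binary payoffs, and every analytic mean payoff g with values in (0,1) that is not maximal at the even split. Two integers decide the matter. The first, k₀, is the order of the first nonvanishing derivative of g at the even split. The second, κ, is the largest order that must be overcome as the groups are brought under control one after another.

The answer contains a dichotomy. If k₀ = 1 or k₀ < κ, players with private payoffs learn essentially as fast as if they could exchange all their observations. If k₀ = κ ≥ 2, they are essentially no faster than players who all receive the same payoff, and the lack of communication costs a factor of N.

The closest quantitative results concern a single central learner. For payoffs of degree k along a hidden direction in dimension N, Huang et al. [6] and Rajaraman et al. [7] obtain the exponent max(2,k). This is the continuous counterpart of the case of one group with identical payoffs, and the iteration in Step 2 below is a form of the noisy power method of [6]. The integer κ is modelled on the leap complexity of Abbe et al. [8]. For teams, Li et al. [9] give finite time stationarity bounds for gradient learners with an identical payoff. Chang and Lu [10] treat private payoffs when the actions of the others are observed.

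Two further ideas are borrowed. Estimating a direction from the signs of random measurements is standard in one-bit sensing [11]. Amplifying a small majority by repeated noisy sampling is the method of Feinerman et al. [12] and Clementi et al. [13]. Their agents begin with a common alphabet, whereas the players here must construct one. The main new results are the exponent for private payoffs, including the lower bound that separates them from shared payoffs, and the classification for any number of groups.

Section 2 states the problem, the main theorem and the algorithm. The algorithm is analysed in Section 3, and its parallel form in Section 4. Lower bounds are proved in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2. Problem formulation and algorithm

There are M groups of N players each. The number M and the function g are fixed, and N is large. In one *play*, player i selects $a_i\in\{-1,1\}$, and the vector a is called a profile. A fixed, undisclosed sign $\sigma_i$ tells which of the two values is the first action. Let

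$$s_j \triangleq \frac1N\sum_{i\in\text{group } j}\sigma_i a_i,\qquad s\triangleq(s_1,\dots,s_M),$$

so that a fraction $(1+s_j)/2$ of group j selects the first action. A payoff is a fresh Bernoulli variable with mean g(s). Three environments are considered.

- *Identical payoffs:* one payoff is drawn and given to every player.
- *Private payoffs:* an independent payoff is drawn for each player, and only that player sees it.
- *Shared payoffs:* independent payoffs are drawn as above, and every player sees all of them.

With modules of size n, there are n simultaneous plays at each instant. A player may use what it has seen in all earlier plays.

**Assumption 1.** *g is real analytic in a neighbourhood of $[-1,1]^M$, and $0<g<1$ on this cube.*

**Assumption 2.** *$g(0)<g^*$, where $g^*$ is the maximum of g on the cube.*

**Assumption 3.** *The players know N, M, their own group and the current instant. They observe only the payoffs specified above. A scheme must succeed for every σ.*

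**Remark 1.** The last requirement expresses symmetry. Suppose that the rule of each player is unchanged when the names of its two actions are exchanged. This is so for $L_{R-I}$ and for Algorithm A1 of [3], started at 1/2. Then the law of s does not depend on σ, so the lower bounds below apply to the ordinary Goore game. Conversely, any scheme becomes symmetric if each player first names its actions at random. The restriction matters, since players who could exploit a common naming could search a grid of proportions directly.

Let $\mathcal A$ be the set of multi-indices $\nu\ne0$ with $\partial^\nu g(0)\neq0$. For a nonempty set J of groups, write $|\nu_J|=\sum_{j\in J}\nu_j$ and $s_J=(s_j)_{j\in J}$. Call J *essential* if no maximizer of g has $s_J=0$. Define

$$k(J)\triangleq\min\{|\nu_J|:\nu\in\mathcal A,\ |\nu_J|>0\},$$

$$k_0\triangleq k(\{1,\dots,M\}),\qquad \kappa\triangleq\max_{J\text{ essential}}k(J).$$

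If J is essential, then g depends on $s_J$, and k(J) is finite by analyticity. The set of all groups is essential by Assumption 2. Hence $1\le k_0\le\kappa<\infty$.

Let $T_\varepsilon(N,n)$ be the least T with the following property. Under some scheme, and for every σ, the profile selected after T instants satisfies $g(s)\ge g^*-\varepsilon$ with probability at least 2/3.

**Theorem 1.** *Let Assumptions 1–3 hold, and put*

$$\chi\triangleq\begin{cases}\max(2,\kappa)&\text{for identical payoffs},\\ \max(k_0,\kappa-1)&\text{for private payoffs},\\ \max(1,\kappa-1)&\text{for shared payoffs}.\end{cases}$$

*There are $\varepsilon_0,c,C>0$, depending on g, such that for each $\varepsilon\in(0,\varepsilon_0)$, all sufficiently large N and all $n\geq1$,*

$$c\,\frac{N^\chi}{n}\ \le\ T_\varepsilon(N,n)\ \le\ \Big(1+\frac{N^\chi}{n}\Big)(\ln N)^C .$$

*The lower bound holds even if the players know g, follow different rules and share randomness. The upper bound needs no shared randomness and uses g only through a list of at most M multi-indices.*

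The list $\nu^1,\nu^2,\dots$ is formed as follows. Begin with J equal to the set of all groups. While J is nonempty and essential, append some $\nu\in\mathcal A$ with $|\nu_J|=k(J)$, and remove from J every j with $\nu_j>0$. Then $|\nu^1|=k_0$. Each member has degree between 1 and κ in the groups that do not occur earlier. Some maximizer of g vanishes on all the groups that never occur.

### 2.1. *Basic operations*

Put $\ell=\lceil\ln N\rceil$ and $q=\lceil\ln\ell\rceil$. At the start, each player joins one of q *parts* of its group uniformly at random, and draws a uniformly random *resting action*.

A sign vector v on a part B is stored one coordinate per player. Its *overlap* is

$$y(v)\triangleq\frac1N\sum_{i\in B}\sigma_iv_i .$$

It is an *orientation* of B if $v=\sigma$ or $v=-\sigma$ on B. Products of vectors are taken coordinatewise. To *round* a real number t is to draw, privately, a sign with mean $\max(-1,\min(1,t))$.

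**Tests.** A test is a list of profiles with weights whose absolute values sum to 1. Its *value* Φ is the weighted sum of their mean payoffs. Playing the list once gives each player an unbiased estimate of Φ in [−1,1]. The *difference test* of two profiles has weights 1/2 and −1/2.

For $\nu\in\mathcal A$ with $|\nu|=d$, a *ν-test* uses distinct parts $B_1,\dots,B_d$, of which $\nu_j$ belong to group j, and vectors $v_1,\dots,v_d$ on them. It has one profile for each $\omega\in\{-1,1\}^d$. In that profile $B_h$ plays $\omega_hv_h$ and all other players rest. Its weight is $2^{-d}\omega_1\cdots\omega_d$.

**Readings** (private payoffs). To read a test at resolution Δ, it is repeated $\lceil\ell^2/\Delta^2\rceil$ times. Player i forms its average estimate $\hat\Phi_i$ and rounds $\hat\Phi_i/\Delta$ to obtain a sign $c_i$.

**Carriers and relays** (private payoffs). A carrier of strength ρ is a $\nu^1$-test with positive value and vectors $u_1,\dots,u_d$, where $|y(u_1)|\ge\rho$ and $u_2,\dots,u_d$ are orientations. Suppose the players hold signs c. A *relay* is a reading of the test with vectors $cu_1,u_2,\dots,u_d$, and its output replaces c.

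To *form* a carrier from vectors that satisfy all the conditions except positivity, their test is read at resolution $\rho/\ell$, and $u_1$ is multiplied by the output.

**Votes.** A vote on a test at resolution Δ gives each player a sign $c_i$.

- With identical payoffs, the test is repeated $\lceil\ell^2/\Delta^2\rceil$ times, and $c_i$ is the sign of the common estimate.
- With shared payoffs, it is repeated $\lceil\ell^2/(N\Delta^2)\rceil$ times, and $c_i$ is the sign of the average of all players' estimates.
- With private payoffs, a carrier of strength ρ is required. The test is read at resolution $\Delta\rho\sqrt N/(12\ell)$, and $\ell+1$ relays follow at resolution $\rho/\ell$.

The sign of zero is taken as +1.

**Learning steps.** Fix a ν-test and the vectors on all its parts except one, B. Let λ be a known lower bound on the absolute product of their overlaps, with λ = 1 if d = 1. In a *probe*, the players of B draw a fresh uniform sign vector z, which completes the test. In a *plain* probe the test is read at resolution 1. In a *voted* probe it is put to a vote at resolution $\lambda/(\ell\sqrt N)$. In both cases player $i\in B$ records $Y_i=c_iz_i$.

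A learning step with *signal* τ consists of

$$m=\lceil(\tau\ell N/\lambda)^2\rceil\ \text{ plain probes},\qquad\text{or}\qquad m=\lceil\tau^2N\rceil\ \text{ voted probes}.\tag{1}$$

At its end, player i divides the sum of its records by $\ell\sqrt m$ and rounds the result. This gives a new vector u on B.

### 2.2. *Algorithm G*

**Step 1** (only for private payoffs with $k_0=1$). Use the $\nu^1$-test on one part. Perform a plain learning step with $\tau=\ell^4/\sqrt N$, set $\rho=\ell^2/\sqrt N$, and form a carrier. While $\rho<\ell^{-2}$, perform a voted learning step with $\tau=2\ell^2\rho$, replace ρ by $\min(2\rho,\ell^{-2})$, and form a carrier from the new vector.

**Step 2.** One *stage* is run for each member ν of the list, in order. Call a group *new* if it occurs in ν and in no earlier member. Fix the parts of a ν-test, and let k of them belong to new groups. The other parts use the orientations found in earlier stages. Throughout the stage $\lambda=r^{k-1}/\ell$, where r is the following bound on the overlaps of the new parts.

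(a) If k = 1, set $r=\ell^{-2}$. If k ≥ 2, give the k new parts uniform random vectors and set $r=1/(\ell\sqrt N)$. While $r<\ell^{-2}$, each new part performs a learning step with $\tau=\ell^5r$ against the current vectors of the others. The k vectors are then replaced together, and r is replaced by $\min(\ell^3r,\ell^{-2})$.

(b) Every part of every new group performs a learning step with $\tau=2\ell$. For this purpose, a part outside the test temporarily takes the place of a part of its own group.

All probes in Step 2 are voted, except that the first stage uses plain probes when payoffs are private and $k_0\ge2$. With private payoffs, a carrier of strength $\ell^{-2}$ is formed from orientations after the first stage and is used from then on.

**Step 3.** The candidates are the profiles in which each oriented part plays its orientation or the negative of it, while the remaining groups rest. One candidate is selected by a balanced knockout tournament of difference tests. With identical or shared payoffs, a match is a vote at resolution $2/\ell$. With private payoffs, it is a reading at resolution $1/\ell$, followed by $\ell^2$ relays at resolution $1/(\ell^2\sqrt N)$.

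## 3. Analysis

Constants c and C may depend on g, and $\tilde O$ hides a fixed power of ℓ. Note that $q\to\infty$, and that every fixed power of q is $o(\ell)$.

A quantity is *negligible* if it is smaller than every fixed power of 1/N. An event holds *with high probability* (w.h.p.) if its complement has negligible probability, given the past. All resolutions, all values of λ and all numbers of probes lie between fixed powers of N. The exceptional events may therefore be added over the whole run.

By Hoeffding's inequality, a vector v with independent coordinates satisfies

$$|y(v)-Ey(v)|\le \ell/\sqrt N\quad\text{w.h.p.}\tag{2}$$

Similarly, w.h.p. every part has $(1+O(1/\ell))N/q$ members, and its resting vector has absolute overlap at most $\ell/\sqrt N$. The analysis is conditioned on this event.

**Lemma 1.** *For ν in the list, uniformly over all ν-tests,*

$$\Phi=\big(\partial^\nu g(0)+o(1)\big)\,y(v_1)\cdots y(v_d).$$

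*Proof.* Let $G(t_1,\dots,t_d)$ be the mean payoff when the parts have overlaps $t_1,\dots,t_d$ and the other players rest. With $y_h=y(v_h)$,

$$\Phi=2^{-d}\int_{-y_1}^{y_1}\!\!\cdots\!\int_{-y_d}^{y_d}\partial_1\cdots\partial_dG\;dt .$$

The integrand is $\partial^\nu g$ at a point of norm $O(1/q)$. ∎

An orientation has absolute overlap at least $1/(2q)$. Hence, for large N,

$$|\Phi|\ge 60\,|y(v_1)|/\ell\quad\text{whenever } v_2,\dots,v_d\text{ are orientations}.\tag{3}$$

**Lemma 2.** *Given the test, a reading at resolution Δ produces independent signs with a common mean μ.*

*(a) If $|\Phi|\le\Delta/2$, then $\mu-\Phi/\Delta$ is negligible.*

*(b) If $|\Phi|\ge\Delta/N$, then $\mu\operatorname{sign}\Phi\ge\frac16\min(1,|\Phi|/\Delta)$.*

*(c) If $|\Phi|\ge2\Delta$, then w.h.p. all the signs equal $\operatorname{sign}\Phi$.*

*Proof.* The profiles are fixed during the reading, so the players' payoff sequences are independent and identically distributed. Hoeffding's inequality gives $|\hat\Phi_i-\Phi|\le\Delta/4$, except with probability $2e^{-\ell^2/32}$. On this event there is no truncation in case (a), and the rounding is deterministic in case (c). If $|\Phi|\geq\Delta/2$, the same event gives $\hat\Phi_i\operatorname{sign}\Phi\ge\Delta/4$. Together with (a), this proves (b). ∎

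By (3) and Lemma 2(c), the operation of forming a carrier succeeds w.h.p.

**Lemma 3.** *If $|\Phi|\ge\Delta$, a vote at resolution Δ gives every player $\operatorname{sign}\Phi$ w.h.p. For private payoffs, it is assumed here that the carrier has strength $\rho\ge\ell^2/\sqrt N$. The numbers of plays for identical, shared and private payoffs are, respectively,*

$$\tilde O(1+\Delta^{-2}),\qquad \tilde O\Big(1+\frac1{N\Delta^2}\Big),\qquad \tilde O\Big(\rho^{-2}\Big(1+\frac1{N\Delta^2}\Big)\Big).\tag{4}$$

*Proof.* The counts follow from the definitions. Correctness for identical and shared payoffs follows from Hoeffding's inequality.

For private payoffs, suppose Φ > 0; the other sign is treated in the same way. By Lemma 2(b), the first reading has mean at least $2\ell/(\rho\sqrt N)$.

Suppose the current signs are conditionally independent with mean $\mu\ge2\ell/(\rho\sqrt N)$. By (2), w.h.p. $y(cu_1)$ has the sign of $y(u_1)$ and absolute value at least $\mu\rho/2$. By Lemma 1 and (3), the next relay then has positive value, at least 30μ times its resolution. Its output therefore has mean at least $\min(1/6,5\mu)$.

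Since $5^\ell\ge N$, the mean is at least 1/6 after ℓ relays. The value of the last relay is then at least five times its resolution, and Lemma 2(c) applies. ∎

**Lemma 4.** *Consider a learning step with signal τ, in which λ is a valid lower bound and any carrier used has strength at least $\ell^2/\sqrt N$. If $\tau\ge\ell^4/\sqrt N$, then w.h.p.*

$$|y(u)|\ge\min(1,\tau)/\ell^2 .$$

*If $\tau\ge2\ell$, then w.h.p. u is an orientation.*

*Proof.* In one probe, let μ be the conditional mean of the last reading, or the common sign if payoffs are identical or shared. Given z and μ, the signs $c_i$ are independent with mean μ. The mean payoffs of the test depend on z only through y(z), and the relays do not use z. Thus the law of μ given z depends only on y(z). It follows that $\sigma_iEY_i$ has the same value for all $i\in B$, namely

$$\theta=\frac N{|B|}\,E[\mu\,y(z)].$$

By Lemma 1 there is a fixed sign ω such that ωΦ has the sign of y(z), and $|\Phi|\ge c\lambda|y(z)|$.

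For a plain probe, Lemma 2(a) applies because Φ = o(1). Since $Ey(z)^2=|B|/N^2$, it gives $\omega\theta\ge\lambda/(\ell N)$.

For a voted probe, Lemma 3 shows that $E[\mu\mid z]$ differs negligibly from $\omega\operatorname{sign}y(z)$ whenever $|y(z)|\ge C/(\ell\sqrt N)$. Khintchine's inequality gives $E|y(z)|\ge\sqrt{|B|}/(2N)$. Therefore

$$\omega\theta\ge\frac1{2\sqrt{|B|}}-O\Big(\frac q{\ell\sqrt N}\Big)\ge\frac1{\sqrt N}.$$

In both cases, (1) yields $\omega\theta\sqrt m\ge\tau$.

Let $Y^1,\dots,Y^m$ be the record vectors. They are independent and identically distributed. The variables

$$Z_i=\frac{\omega\sigma_i}{\ell\sqrt m}\sum_{t=1}^m Y_i^t$$

have a common mean $\zeta\ge\tau/\ell$. By Hoeffding's inequality, w.h.p. all of them lie within 1/4 of ζ. Also, $\omega\sigma_iu_i$ is a rounding of $Z_i$.

If $\tau\ge2\ell$, then all $Z_i\ge1$, so $u=\omega\sigma$ on B. If $\zeta\ge1/2$, then all $Z_i\ge1/4$, and (2) gives $\omega y(u)\ge1/(8q)-\ell/\sqrt N\ge\ell^{-2}$.

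If $\zeta<1/2$, there is no truncation. By (2), $\omega y(u)$ is then within $\ell/\sqrt N$ of

$$\frac1N\sum_{i\in B}Z_i=\frac{\omega}{\ell\sqrt m}\sum_{t=1}^m y(Y^t).\tag{5}$$

Apply (2) first to z, and then to cz given z and μ. This shows that $|y(Y^t)|\le2\ell/\sqrt N$ w.h.p. Truncating the summands at this level changes their means negligibly. Hoeffding's inequality then places (5) within $3\ell/\sqrt N$ of its mean $\zeta|B|/N$ w.h.p. Consequently,

$$\omega y(u)\ge\frac{\tau}{2q\ell}-\frac{4\ell}{\sqrt N}\ge\frac\tau{\ell^2}.\qquad∎$$

### 3.1. *Accuracy and duration of the steps*

In Step 1, Lemma 4 shows by induction that each carrier has its stated strength. The plain learning step takes $\tilde O(N)$ plays. Each later step uses $\tilde O(N\rho^2)$ votes, and by (4) each vote takes $\tilde O(\rho^{-2})$ plays. Forming a carrier takes $\tilde O(\rho^{-2})$ plays as well. Thus every doubling of the strength costs $\tilde O(N)$. There are $O(\ell)$ doublings, so Step 1 takes $\tilde O(N)$ plays.

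Now consider a stage of Step 2. A sum of |B| uniform signs takes any given value with probability $O(|B|^{-1/2})$. Hence, when k ≥ 2, the initial vectors all have absolute overlap at least $1/(\ell\sqrt N)$, except with probability $O(\sqrt q/\ell)=o(1)$.

The overlaps of the previously oriented parts have absolute product at least $(2q)^{-d}\ge1/\ell$, so λ is a valid bound. Lemma 4 justifies each new value of r, and shows that (b) produces orientations. There are at most ℓ rounds in (a), and during them

$$r^{4-2k}=\tilde O(N^{k-2}).\tag{6}$$

The duration of the stage depends on the kind of probe.

**Case 1:** *Plain probes*

By (1), a round of (a) takes $\tilde O(N^2r^{4-2k})$ plays, and (b) takes $\tilde O(N^2)$. By (6), the stage takes $\tilde O(N^{\max(2,k)})$ plays.

**Case 2:** *Voted probes with identical payoffs*

A round of (a) has $\tilde O(Nr^2)$ votes, with $\Delta^{-2}=\tilde O(Nr^{2-2k})$. Part (b) has $\tilde O(N)$ votes, with $\Delta^{-2}=\tilde O(N)$. By (4) and (6), the total is again $\tilde O(N^{\max(2,k)})$.

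**Case 3:** *Voted probes with shared payoffs, or with private payoffs and a carrier of strength $\ell^{-2}$*

The votes are those of Case 2. By (4), each takes $\tilde O(r^{2-2k})$ plays in (a) and $\tilde O(1)$ plays in (b). The total is $\tilde O(N^{\max(1,k-1)})$.

Every stage has $k\le\kappa$. Case 1 arises only in the first stage with private payoffs, where $k=k_0\ge2$. Steps 1 and 2 therefore take $\tilde O(N^\chi)$ plays in each environment.

In Step 3 there are at most $2^{qM}=\tilde O(1)$ candidates, and each match takes $\tilde O(N)$ plays. The parts are nearly equal in size, and some maximizer vanishes on the groups absent from the list. Hence some candidate has mean payoff $g^*-O(1/q)$.

The players must also agree on the winner of each match, even a close one. This is automatic for identical and shared payoffs. For private payoffs, $u_1$ is now an orientation, so $|y(cu_1)|=|\sum_{i\in B_1}c_i|/N$. For independent signs with any common mean μ, this is at least $1/(\ell\sqrt N)$ with probability at least 1/2. When $|\mu|>1/2$, this follows from (2). When $|\mu|\le1/2$, it follows because each value of the sum has probability $O(|B_1|^{-1/2})$.

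On that event, (3) and Lemma 2(c) make the next relay unanimous w.h.p. A unanimous sign is preserved w.h.p. by later relays, because the carrier has positive value. Thus the $\ell^2$ relays end in agreement w.h.p.

In every environment, the better candidate wins w.h.p. whenever the mean payoffs differ by at least $4/\ell$. The tournament has at most qM levels, so its winner is within $4qM/\ell=o(1)$ of the best candidate. This proves the following theorem.

**Theorem 2.** *Under Assumptions 1–3, Algorithm G uses $\tilde O(N^\chi)$ plays. With probability $1-o(1)$, uniformly in σ, it selects a profile with mean payoff $g^*-o(1)$.*

### 3.2. *Unknown list of derivatives*

**Corollary 1.** *Suppose the players share one number U, uniform on [0,1]. In each environment there is a scheme, independent of g, with the following property. For every g satisfying Assumptions 1 and 2, the profile it holds after $N^{\chi+o(1)}$ plays has mean payoff $g^*-o(1)$ with probability $1-o(1)$.*

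*Proof.* Enumerate all finite lists of multi-indices. In epoch $p=1,2,\dots$, run Algorithm G with each of the first q lists, allotting $N^p\ell^q$ plays to each. If a run is undefined or unfinished, its output is the resting profile.

Play each of the q outputs N times. W.h.p. every player then knows their mean payoffs to within $N^{-1/4}$. Each player adopts the index h that maximizes its estimate plus $hU/\ell$.

Since U is independent of the outputs, the probability that two of the exact scores are within $2N^{-1/4}$ is $O(q^2\ell N^{-1/4})$. Otherwise all players adopt the same index, whose mean payoff is within $q/\ell$ of the best. For large N, a correct list is among the first q, and its run finishes in epoch χ. Finally, $\ell^q=N^{o(1)}$. ∎

## 4. Parallel algorithm

Call a set of plays a *batch* if all their profiles are determined before any of them is played. Modules of size n complete a batch of P plays in $\lceil P/n\rceil$ instants.

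A reading is one batch, and a vote is at most $\ell+2$ batches. The probes of a learning step do not depend on one another, so the entire step can also be run in $\ell+2$ batches. Algorithm G contains $O(\ell)$ learning steps and carrier formations. The matches at one level of the tournament can be run together, so Step 3 needs $O(q\ell^2)$ batches.

There are thus $O(\ell^3)$ batches in all. By Theorem 2, the algorithm ends after

$$O(\ell^3)+\tilde O(N^\chi/n)$$

instants. This is the upper bound of Theorem 1.

## 5. Lower bounds

By compactness, there are $\varepsilon_0,\eta_0>0$ such that

$$g(s)\ge g^*-\varepsilon_0\ \Longrightarrow\ |s_J|\ge\eta_0\ \text{ for every essential }J.\tag{7}$$

A scheme that succeeds for every σ also succeeds when σ is uniformly random, and this is assumed below. Simultaneous plays are arranged in sequence, so T instants give nT plays. The internal randomness of the scheme is fixed by conditioning; the bounds obtained do not depend on it.

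### 5.1. *Identical and shared payoffs*

The first bound uses standard changes of measure.

**Lemma 5.** *Let a central controller choose all the profiles, see R payoffs in total, and then select a final profile. If J is essential and $R\le cN^{\max(2,k(J))}$, with c small enough, then the final profile has $\Pr\{|s_J|\ge\eta_0\}<1/2$ for large N.*

*Proof.* By Assumption 1, the Kullback–Leibler divergence between two payoff laws is at most C times the squared difference of their means.

Reversing one sign $\sigma_i$ changes each mean by at most C/N. By the chain rule and Pinsker's inequality, it changes the law of the final profile by at most $C\sqrt R/N$ in total variation. Pairing each σ with its reversal at i gives $|E[\sigma_ia_i\sigma_{i'}a_{i'}]|\le C\sqrt R/N$ for $i'\ne i$. Thus

$$Es_j^2\le\frac1N+\frac{C\sqrt R}{N}.$$

Markov's inequality proves the claim when $k(J)\le2$.

For general $k=k(J)$, let $g_0(s)$ be g(s) with $s_J$ replaced by 0. Consider a derivative of g in the variables $s_J$, of order between 1 and k−1. Its restriction to $s_J=0$ has zero Taylor series, and so vanishes on that section of the cube. Taylor's theorem now gives $|g(s)-g_0(s)|\le C|s_J|^k$ on the whole cube.

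If the payoffs are generated by $g_0$, all the actions are independent of the signs of the groups in J. Every profile then has $E|s_J|^{2k}\le CN^{-k}$. Let Q and P be the joint laws of σ and the history under $g_0$ and g respectively. The chain rule gives $D(Q\|P)\le CRN^{-k}$. Hence

$$P\{|s_J|\ge\eta_0\}\le CN^{-k}+C\sqrt{RN^{-k}}.\qquad∎$$

For identical payoffs R = nT, and for shared payoffs R = MNnT. By (7), Lemma 5 gives the lower bounds of Theorem 1 in these two environments. A team with shared payoffs can imitate one with private payoffs, so $nT\ge cN^{\kappa-1}$ is necessary for private payoffs too.

### 5.2. *Private payoffs*

It remains to prove $nT\ge cN^{k_0}$. Counting the information in all the payoffs cannot give this, because when $k_0=\kappa\geq2$ those payoffs suffice much earlier if they are shared. The proof instead bounds the correlation between σ and anything the players can compute separately.

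Two martingale inequalities are needed. Here $\|\cdot\|$ is the $L^p$ norm, with $2\le p<\infty$.

- For martingale differences $X_t$ in a Euclidean space, $\|\sum_tX_t\|$ and $\|(\sum_t|X_t|^2)^{1/2}\|$ are within a factor of each other that depends only on p [14].
- For nonnegative variables $X_t$ and a filtration $(\mathcal H_t)$, one has $\|\sum_tE[X_t\mid\mathcal H_{t-1}]\|\le C_p\|\sum_tX_t\|$ [15].

**Theorem 3.** *Let Assumptions 1–3 hold, with private payoffs and uniformly random σ. Under any scheme, the profile of play number R satisfies*

$$\Pr\{|s(R)|\ge\eta_0\}\le CR/N^{k_0}.$$

*Proof.* Put $p=2k_0$, $\pi=g(0)$ and $\delta_t=g(s(t))-\pi$. Then $|\delta_t|\le C|s(t)|^{k_0}$. Let $0<\eta\le\min(\pi,1-\pi)/2$ be a constant, to be chosen below.

Consider a modified game in which the payoffs of play t have mean $\pi+\xi_t$, where

$$\xi_t=\delta_t\,I\{\delta_1^2+\dots+\delta_t^2\le\eta^2\}.$$

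The value $\xi_t$ is determined by σ and the earlier payoffs, and $\sum_t\xi_t^2\le\eta^2$. Until the last paragraph, all expectations refer to this game.

Let $\beta_i=(\beta_{i1},\dots,\beta_{iR})$ be the payoffs of player i. Define A as the least constant such that

$$\Big\|\sum_i\sigma_if_i\Big\|\le A\,S(f),\qquad S(f)\triangleq\Big(\sum_i\|f_i\|^2\Big)^{1/2},\tag{8}$$

for all functions $f_i$ of $\beta_i$ with values in a common Euclidean space of any finite dimension. The triangle and Cauchy–Schwarz inequalities give $A\le\sqrt{MN}$. It will be shown that A is bounded independently of N and R.

Let $\mathcal H_{it}$ be generated by $\beta_{i1},\dots,\beta_{it}$, and put $\hat\xi_{it}=E[\xi_t\mid\mathcal H_{i,t-1}]$. Since the payoffs are binary,

$$f_i=Ef_i+\sum_tD_{it}\,(\beta_{it}-\pi-\hat\xi_{it}),$$

where $D_{it}$ is $\mathcal H_{i,t-1}$-measurable. Each factor in parentheses has absolute value at least $\min(\pi,1-\pi)/2$. Regard $D_i=(D_{i1},\dots,D_{iR})$ as one Euclidean vector. It is a function of $\beta_i$, and the first martingale inequality gives $\|D_i\|\le C\|f_i\|$. Now write

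$$\sum_i\sigma_if_i=\sum_i\sigma_iEf_i+\sum_{t,i}\sigma_iD_{it}(\beta_{it}-\pi-\xi_t)+\sum_t\xi_t\sum_i\sigma_iD_{it}-\sum_i\sigma_ih_i,\tag{9}$$

where $h_i=\sum_t\hat\xi_{it}D_{it}$.

The first term of (9) is a sum of independent centred vectors. The second is a sum of martingale differences, when σ is revealed first and the payoffs are then revealed in the lexicographic order of (t,i). The first martingale inequality and the triangle inequality in $L^{p/2}$ bound the norms of both terms by $CS(f)$.

By the Cauchy–Schwarz inequality, the third term has length at most $\eta\,|\sum_i\sigma_iD_i|$. Applying (8) to the functions $D_i$ bounds its norm by $C\eta AS(f)$.

For the last term, $h_i$ is a function of $\beta_i$, and

$$|h_i|\le\sum_tE\big[\,|\xi_t|\,|D_{it}|\;\big|\;\mathcal H_{i,t-1}\big].$$

Since $\sum_t|\xi_t||D_{it}|\le\eta|D_i|$, the second martingale inequality gives $\|h_i\|\le C\eta\|f_i\|$. By (8), this term also has norm at most $C\eta AS(f)$.

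Thus $A\le C+C\eta A$, with C independent of η, N and R. Choosing η so that $C\eta\le1/2$ gives $A\le2C$.

In (8), take $f_i$ to be the action of player i at play t for i in one group, and zero otherwise. Doing so for each group gives $E|s(t)|^{2k_0}\le CN^{-k_0}$ for all $t\le R$. By Markov's inequality,

$$\Pr\Big\{\sum_{t\le R}\delta_t^2>\eta^2\Big\}+\Pr\{|s(R)|\ge\eta_0\}\le CRN^{-k_0}.$$

The original and modified games can be coupled so that they coincide outside the first of these events. The theorem follows. ∎

Apply Theorem 3 with $R=nT+1$, treating the selected profile as one more play. By (7), success with probability 2/3 requires $nT\ge cN^{k_0}$. This completes the proof of Theorem 1.

## 6. Examples

Table I lists the exponent χ for several games. The first is the unimodal function simulated in [3], with $x=(1+s_1)/2$.

**Table I**
**Exponent of the learning time**

| Mean payoff | k₀ | κ | Identical | Private | Shared |
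|---|---|---|---|---|---|
| $0.9\exp(-(x-0.3)^2/0.01)$ | 1 | 1 | 2 | 1 | 1 |
| $\frac12+\frac14s_1^2$ | 2 | 2 | 2 | 2 | 1 |
| $\frac12+\frac14s_1^3$ | 3 | 3 | 3 | 3 | 2 |
| $\frac12+\frac18(s_1^3+s_2)$ | 1 | 3 | 3 | 2 | 2 |
| $\frac12+\frac18(s_1+s_1s_2+s_1s_2s_3)$ | 1 | 1 | 2 | 1 | 1 |
| $\frac12+\frac18s_1s_2(1+s_3^4)$ | 2 | 4 | 4 | 3 | 3 |

**Remark 2.** The third and fourth rows show that adding a group with an unrelated task can speed up a game with private payoffs by a factor of about N. The added group orients itself quickly and then serves as a carrier for the first.

**Remark 3.** The $L_{R-I}$ algorithm does not attain the exponent 1 in the first row, for any learning parameter b. Let $x_i$ be the probability that player i selects the first action, initially 1/2, and put $w_i=x_i(1-x_i)$. By eq. (4) of [3], the increment of $x_i$ has conditional mean at most $Cbw_i/N$ in absolute value. Its conditional second moment is at least $cb^2w_i$. Hence

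$$Ew_i(t+1)\le(1+Cb/N-cb^2)\,Ew_i(t).$$

Considering $b\ge 2C/(cN)$ and $b<2C/(cN)$ separately gives $b\sum_{t<T}Ew_i(t)=O(\sqrt T+T/N)$. It follows that $|Es(T)|=O(\sqrt T/N+T/N^2)$. Even with private payoffs, therefore, $L_{R-I}$ cannot approach a unique maximizer with probability tending to one in $o(N^2)$ plays. Algorithm G does so in $\tilde O(N)$ plays whenever $k_0=1$ and $\kappa\le2$.

## 7. Conclusions

The learning time of the Goore game with symmetric players has been determined, up to logarithmic factors, for any fixed number of equal groups and every mean payoff satisfying Assumptions 1 and 2. A speedup of order n from n simultaneous plays is attainable until the time becomes polylogarithmic. No way of forming the n teams improves on it by more than logarithmic factors. Private payoffs are as useful as shared ones when $k_0=1$ or $k_0<\kappa$, and are otherwise no more useful than a single identical payoff.

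The results are asymptotic in N, and the powers of the logarithm have not been optimized. Algorithm G needs a common clock and more memory than $L_{R-I}$. It remains open whether a time-invariant automaton with only a few state variables can attain the same exponents.
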